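# Boosting does not follow the regularization path: sharp rates for early stopping with general losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with small steps and early stopping is commonly explained as an implicit form of $\ell_1$ regularization. The known guarantees for the two methods nonetheless differ. When the risk has a minimizer of bounded $\ell_1$ norm, explicit regularization has excess risk about $n^{-1/2}$, while the bound of Zhang and Yu (2005) for boosting is $n^{-1/4}$.

We prove that this gap is real. For general convex decreasing losses, there are distributions with a 3-sparse optimal predictor on which *every* iterate of boosting, under *every* step size rule that does not increase the training risk, has excess risk at least $n^{-1/4-\epsilon}$ and excess classification error at least $n^{-1/8-\epsilon}$. Up to logarithms, explicit regularization attains the squares of these rates. For the logistic loss, this happens in a well-specified model and both exponents are sharp. For the exponential loss used by AdaBoost, the worst-case excess risk is $(\ln n)^{-1+o(1)}$.

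## 1 Introduction

There are two standard ways to keep a linear predictor with many features from fitting noise. One can constrain its norm, or one can run a descent method without constraints and stop early. Much of the theory of implicit bias rests on the idea that these do the same job, with gradient descent standing in for an $\ell_2$ constraint and greedy coordinate descent, or *boosting*, for an $\ell_1$ constraint.

For gradient descent, the idea holds up. Ji, Dudík, Schapire and Telgarsky (2020) showed that its path and the $\ell_2$ regularization path share their limiting direction for general losses. Their Lemma 2 also controls finite times: gradient descent never moves away from a predictor of lower training risk. Early stopping therefore keeps the norm bounded and recovers the $n^{-1/2}$ rate of regularization (see also Amir et al., 2022). Ji et al. close by asking about early stopping for general losses, and about what distinguishes the logistic loss from the exponential loss.

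For boosting, where the idea originated, even the comparison of rates has been unsettled:

> *For general convex decreasing losses, does some point on the boosting path predict as well as the $\ell_1$-regularized solution?*

The answer is no. The table lists worst-case rates when the risk has a minimizer of bounded $\ell_1$ norm, ignoring lower-order factors. The upper bounds follow from known arguments. The matching lower bounds in the last column are new.

| | $\ell_1$ regularization | Boosting, with the best steps and stopping time |
|---|---|---|
| Excess risk, smooth losses such as logistic | $n^{-1/2}$ | $n^{-1/4}$ |
| Excess risk, exponential loss | $n^{-1/2}$ | $1/\ln n$ |
| Excess classification error, logistic model | $n^{-1/4}$ | $n^{-1/8}$ |

### 1.1 Contributions

We observe $n$ independent examples $(x_i,y_i)\in[-1,1]^d\times\{\pm1\}$. In boosting terms, the coordinates of $x$ are the outputs of $d$ confidence-rated weak hypotheses. The risk is $\mathcal R(w)=\mathbb E\,\ell(y\langle w,x\rangle)$, the empirical risk is $\widehat{\mathcal R}$, and $\bar w(B)$ minimizes $\widehat{\mathcal R}$ over $\|w\|_1\le B$. We write $\mathcal E(w)=\mathcal R(w)-\inf\mathcal R$. We write $\mathcal E_{01}(w)$ for the error probability of $\operatorname{sign}\langle w,x\rangle$ minus the Bayes error, with $\operatorname{sign}0=1$.

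Throughout, **the loss $\ell$ is twice continuously differentiable and decreases to $0$, and $\ell''$ is positive everywhere and bounded on $[0,\infty)$**. We call $\ell$ *smooth* if $\ell''$ is bounded on $\mathbb R$.

A *boosting path* is any sequence with $w_0=0$ and $w_{t+1}=w_t+\alpha_te_{j_t}$ such that

$$
|\partial_{j_t}\widehat{\mathcal R}(w_t)|\ge\rho_t-\frac1n,\qquad \widehat{\mathcal R}(w_{t+1})\le\widehat{\mathcal R}(w_t),\qquad\text{where }\rho_t:=\|\nabla\widehat{\mathcal R}(w_t)\|_\infty. \tag{1}
$$

This covers AdaBoost (Schapire and Singer, 1999), line search with any amount of shrinkage (Friedman, 2001), and fixed steps for as long as they make progress. The steps may even depend on the true distribution.

**Theorem 1 (Summary of Proposition 3 and Theorem 5).** *For every $\epsilon>0$ there is a $B$ such that, for all large $n$, some distribution with $d\le n$ and a risk minimizer of $\ell_1$ norm at most $B$ has the following property. With probability $1-o(1)$, all iterates of all boosting paths satisfy*

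$$\mathcal E(w_t)\ge n^{-1/4-\epsilon},\qquad \mathcal E_{01}(w_t)\ge n^{-1/8-\epsilon},$$

*while $\mathcal E(\bar w(B))\le n^{-1/2}\ln n$ and $\mathcal E_{01}(\bar w(B))\le n^{-1/4}\ln n$. The exponent $1/4$ is sharp for every smooth loss. For the exponential loss, $\mathcal E(w_t)\ge(\ln n)^{-1-\epsilon}$, and this exponent is also sharp.*

In words, replacing the constraint by early stopping can square the required sample size for the logistic loss, and exponentiate it for the exponential loss.

Section 2 records the upper bounds. Section 3 isolates the mechanism behind the lower bound as a deterministic lemma about sandpiles. Section 4 embeds the sandpile in a classification problem, and Section 5 lists open problems.

### 1.2 Related work

Boosting with infinitesimal steps traces the $\ell_1$ regularization path when that path is coordinatewise monotone (Efron et al., 2004; Rosset et al., 2004). On separable data, both approach the maximum margin (Zhang and Yu, 2005; Telgarsky, 2013). In general the paths differ (Hastie et al., 2007; Gunasekar et al., 2018), but this does not say which one predicts better.

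The closest work is that of Zhang and Yu (2005). Their Theorem 3.2 gives the rate $n^{-1/4}$ for logistic boosting, and they note that their rates need not be tight. Bartlett and Traskin (2007) prove that early-stopped AdaBoost is consistent, and Lugosi and Vayatis (2004) analyze the explicitly regularized estimator. For least squares, Su et al. (2026) obtain lasso-type rates under an additional structural condition.

Earlier lower bounds concern other phenomena. Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023) show that matching pursuit can need many iterations on a noiseless target. We share their idea of features that lure a greedy method away from a sparse solution, but our bound allows unlimited iterations. In the examples of Long and Servedio (2010), the risk minimizer is itself a bad classifier, whereas ours is Bayes optimal. Høgsgaard et al. (2023) show that AdaBoost loses a logarithmic factor in weak-to-strong learning.

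## 2 Early stopping attains the rate $n^{-1/4}$

Below, $c$ and $C$ denote positive constants that do not depend on $n$. Let $\phi:=-\ell'$, and define

$$p(g):=\frac{\phi(-g)}{\phi(g)+\phi(-g)},\qquad \psi_g(f):=p(g)\ell(f)+(1-p(g))\ell(-f).$$

The function $\psi_g$ is minimized at $f=g$, and $c|g|\le|2p(g)-1|\le C|g|$ on bounded sets. Given $w^*$, we call the label at $x$ *calibrated* if $\Pr(y=1\mid x)=p(\langle w^*,x\rangle)$. The model is *well specified* if all labels are calibrated. For the logistic loss, this is the usual logistic model.

Let $\Psi(t):=\sqrt{1+t^2}-1$, a convex function comparable to $\min\{t^2,|t|\}$. The first lemma is standard (cf. Zhang, 2004).

**Lemma 2.** *Suppose $w^*$ minimizes $\mathcal R$ and $|\langle w^*,x\rangle|\le D$ almost surely. Then, with constants depending only on $\ell$ and $D$,*

$$\mathcal E(w)\ge c\,\mathbb E\,\Psi(\langle w-w^*,x\rangle). \tag{2}$$

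*If also $\mathcal E_{01}(w^*)=0$ and $|2\Pr(y=1\mid x)-1|\le L|\langle w^*,x\rangle|$, then $\mathcal E_{01}(w)\le CL\sqrt{\mathcal E(w)}$.*

**Proposition 3.** *Fix $B$. Suppose $d\le n$ and $\mathcal R$ has a minimizer with $\|w^*\|_1\le B$. The following hold with probability $1-o(1)$.*

1. *$\mathcal E(\bar w(B))\le n^{-1/2}\ln n$.*
2. *Boosting with a suitable constant step and stopping time has excess risk $O(n^{-1/4}\ln^2n)$ if $\ell$ is smooth, and $O(1/\ln n)$ if $\ell(z)=e^{-z}$.*

In a well-specified model, Lemma 2 turns these into the classification rates in the table.

Part 2 follows the argument of Zhang and Yu: after traveling an $\ell_1$ distance $S$, boosting is within $O(1/S)$ of the training risk of $w^*$. The generalization gap is then about $S/\sqrt n$ for smooth losses and $e^S/\sqrt n$ for the exponential loss. Details are in Appendix A.

This argument looks wasteful, since it allows boosting to travel far beyond $B$ without catching up with $w^*$. We show next that it can do exactly that.

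## 3 A sandpile that slides away from its sink

Fix $a>1$. Since $(1+\eta)^{-a}=1-a\eta+O(\eta^2)$, we can choose $\eta\in(0,1)$ and $\kappa\in(0,1/4]$ so that

$$\theta:=\frac{(1+\eta)^{-a}}{(1-\kappa)^2-\eta}\in(0,1). \tag{3}$$

Place sites $0,1,\dots,K$, with $K\ge2$, at positions $s_0=0$ and $s_j=s_1(1+\eta)^{j-1}$. Site $0$ is the *sink*. Edge $j$ joins sites $j-1$ and $j$, and has length $h_j:=s_j-s_{j-1}$. A *state* is a probability vector $z=(z_0,\dots,z_K)$, which gives the amount of sand at each site.

Site $j$ has *height* $u_j(z_j)$. We take $u_0\equiv0$. The other height functions are continuous and strictly increasing on $[0,1]$, and vanish at $0$. For some $\sigma>0$ and $m_j>0$, with $P_j:=\sigma s_j^{-a}$, we assume

$$u_j(z)\ge\theta P_j\min\{z/m_j,1\}\quad(j\ge1),\qquad u_j(z)\le P_j\quad(j\ge2). \tag{4}$$

Thus a small amount $m_j$ of sand raises site $j$ almost to its ceiling $P_j$. Define the slopes

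$$g_j(z):=\frac{u_{j-1}(z_{j-1})-u_j(z_j)}{h_j},\qquad G(z):=\max_j|g_j(z)|.$$

Summing along the edges from the sink gives

$$u_j(z_j)\le G(z)\,s_j. \tag{5}$$

A *move* from the state $z$ transfers sand across one edge $j$, from a donor to a receiver. It is *steep* if, after the move, the donor is still higher than the receiver by at least $(1-\kappa)G(z)h_j$.

**Lemma 4.** *Start with all sand at site $1$. Make any finite sequence of steep moves, each from a state with $G(z)\ge2P_K/s_K$. Then the final state has $z_0\le\kappa^{-1}\sum_jm_j$.*

Here is the idea; the proof is in Appendix B. A pile at position $s$ has height about $\sigma s^{-a}$. The slope ahead of it is about $a\sigma s^{-a-1}$, while the average slope back to the sink is only $\sigma s^{-a-1}$. Once a thin layer of sand has evened out the way back, the forward direction is steeper. The pile therefore travels outward, although the sink is the lowest point.

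## 4 No stopping time does better

**Theorem 5.** *For every $\epsilon\in(0,1]$ there is a $B=B(\ell,\epsilon)$ such that, for all large $n$, there is a distribution with $d\le n$ and the following properties.*

1. *The risk has a minimizer $w^*$ with three nonzero coordinates, $\|w^*\|_1\le B$ and $\mathcal E_{01}(w^*)=0$. If $\ell$ is Lipschitz and smooth, the model is well specified.*
2. *With probability $1-o(1)$, $\mathcal E(\bar w(B))\le n^{-1/2}\ln n$ and $\mathcal E_{01}(\bar w(B))\le n^{-1/4}\ln n$.*
3. *With probability $1-o(1)$, all iterates of all boosting paths satisfy $\mathcal E(w_t)\ge n^{-1/4-\epsilon}$ and $\mathcal E_{01}(w_t)\ge n^{-1/8-\epsilon}$. If $\ell(z)=e^{-z}$, they also satisfy $\mathcal E(w_t)\ge(\ln n)^{-1-\epsilon}$.*

The distribution is an equal mixture of two blocks that use disjoint features. In the *chain block*, boosting simulates the sandpile, so it underfits as long as the gradient is above order $n^{-1/2}$. In the *noise block*, it has overfit by the time the gradient is that small. Set

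$$a=1+\tfrac\epsilon2,\qquad \sigma=(\ln n)^{-\epsilon/4},\qquad \nu=n^{-1/10},\qquad N=\lceil\sigma n/\ln n\rceil,\qquad r=\sqrt{N/n}.$$

### 4.1 After the gradient becomes small, boosting has overfit

The noise block has weights $v=(v_0,v')\in\mathbb R\times\mathbb R^N$. Its features are independent, with $x_0$ uniform on $[-1,1]$ and $x'$ uniform on $\{\pm1\}^N$. Its labels are calibrated for $v^*=(\nu,0)$.

**Lemma 6.** *There is a $c_*=c_*(\ell)>0$ such that the following holds with probability $1-o(1)$ for every boosting path. Let $\rho_*:=c_*/\sqrt n$, and let $T\le\infty$ be the first time with $\rho_T<\rho_*$. Then at all times $t\ge T$,*

$$\|v'\|_2\ge cr\quad\text{and}\quad|v_0|\le Cr.$$

*Moreover, $\|\nabla_v\widehat{\mathcal R}\|_\infty\le C\nu$ whenever $v=0$.*

### 4.2 Until then, boosting simulates the sandpile

**Constants.** Take $\eta,\kappa,\theta$ from (3). There are two cases.

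- *Case A: $\ell$ is Lipschitz and smooth.* Put $\Lambda=\sup\phi$ and $X(t)=(\phi(-t)-\phi(t))/\Lambda$.
- *Case B: all other losses.* Fix $\tau\in(0,1]$ with $\phi(0)>\sqrt\theta\,\phi(-\tau)$. Put $\Lambda=\phi(-\tau)$ and $X(t)=(\phi(0)-\phi(t))/\Lambda$.

In both cases $X$ is increasing, with $X(0)=0$, $X'(0)>0$ and $X(\infty)>\sqrt\theta$. Hence for some $M\ge2$,

$$X(t)\ge\sqrt\theta\min\{t/M,1\}\qquad(t\ge0). \tag{6}$$

Choose $C_0\ge1$ with $\ell(-C_0)>8\ell(0)/(1-p(1))$. Let $m_j=\kappa/(8C_0j^2)$, so that

$$C_0\sum_jm_j\le\kappa/4\le1/16. \tag{7}$$

Put $(\tau_j,\omega)=(M/m_j,0)$ in Case A and $(\tau_j,\omega)=(\tau,\sigma)$ in Case B. Choose the constant $s_1$ so large that $h_j\ge2M/m_j$ for all $j\ge1$.

Let $K$ be the first index with $P_K/s_K\le\rho_*/4$, and let $J$ be the first with $h_{J+1}\ge12\ln n$. For large $n$ we have $1\le J<K$ and

$$K=O(\ln n),\quad P_K\ge c\sigma n^{-1/4-\epsilon/16},\qquad J=O(\ln\ln n),\quad P_J\ge c\sigma(\ln n)^{-a}. \tag{8}$$

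Here we used $s_K^{a+1}\le C\sqrt n$ and $a/(2a+2)\le1/4+\epsilon/16$.

**Coordinates.** The chain block has weights $q_1,\dots,q_K$ and $\xi$. With $q_{K+1}:=0$, define

$$z_0=-\frac{q_1}{h_1},\qquad z_j=\mathbf 1[j=1]+\frac{q_j}{h_j}-\frac{q_{j+1}}{h_{j+1}}\quad(1\le j\le K),\qquad b=\xi+\frac\kappa6\sum_jq_j.$$

At $w=0$ all sand is at site $1$. Changing $q_j$ moves sand across edge $j$.

The target $w^*$ has $q_1=-s_1$, $\xi=1+\kappa s_1/6$, $v_0=\nu$, and all other weights zero. It has $b=1$ and puts all sand in the sink. We take $B=2s_1+2$.

**Examples.** The block consists of the atoms below, where $2\le j\le K$ and $A_j^2:=8j^2(1-\sqrt\theta)P_j/\ell''(0)$. Each feature vector $x$ is specified by its score $\langle w,x\rangle$, a linear function of $w$.

| Atom | Score | Label | Probability |
|---|---|---|---|
| source | $1-z_1$ | calibrated | $\pi_1:=P_1/(m_1\min_{[-1,1]}\ell'')$ |
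| wall $j$ | $Mz_j/m_j+\omega b$ | $+1$ | $\sqrt\theta P_jm_j/(\Lambda M)$ |
| ramp $j$ | $\tau_jz_j-\omega b$ | $-1$ | $\sqrt\theta P_j/(\Lambda\tau_j)$ |
| two probes $j$ | $A_j(z_j\pm m_jb)$ | calibrated | $1/(16j^2)$ each |
| outlier | $q_{J+1}$ | fair coin | $n^{-2}$ |
| anchor | $b$ | see below | the rest of the block's $1/2$ |

For large $n$, all features lie in $[-1,1]$ and the anchor has probability at least $1/4$. The probability of its label $+1$ is chosen so that $\partial_\xi\mathcal R(w^*)=0$. This probability is $p(1)$ in Case A. In Case B it is $p(1)+o(1)$, because the walls and ramps have total probability $O(\sigma)$.

The heights are

$$u_1(z)=-\pi_1\psi_1'(1-z),\qquad u_j(z)=P_j\left[\sqrt\theta\,\frac{\phi(-\tau_jz)-\phi(Mz/m_j)}{\Lambda}+(1-\sqrt\theta)z\right]\quad(j\ge2). \tag{9}$$

They satisfy (4). Indeed, $u_1(z)\ge P_1z/m_1$, and the fraction in (9) lies between $X(Mz/m_j)$ and $1$, so (6) applies.

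**Lemma 7.** *With probability $1-o(1)$, the following holds for every boosting path. At all times $|b|\le C_0$. At all times $t\le T$, the vector $z$ is a state. At all times $t<T$ we have $G(z)\le2\rho_t$, and if step $t$ changes $z$, then it is a steep move from a state with $G(z)\ge2P_K/s_K$.*

The atoms have separate roles. The wall and ramp make the derivative of the risk in $z_j$ saturate, as (4) requires. The anchor adds curvature to every $q_j$, so any step that does not increase the risk is short. It barely affects which $q_j$ is selected, since $\xi$ moves $b$ much faster than $q_j$ does.

Lemmas 4 and 7 show that three quarters of the sand stays out of the sink until time $T$. Sand left at site $j$ costs about $P_j$ in risk, and about $\sqrt{P_j}$ in classification error through the probes. For the exponential loss, sand beyond site $J$ also causes a large loss on the outlier, which is absent from the sample. Lemma 6 covers all later times. The full proofs are in Appendix C.

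## 5 Concluding remarks and open problems

No choice of shrinkage or stopping time makes boosting a worst-case substitute for $\ell_1$ regularization. Rescaling or clipping the final predictor does not help either, since it leaves the classification error unchanged. This gives a statistical reason to study variants outside (1), such as backward steps (Zhao and Yu, 2007) and rescaling in every round (Mukherjee et al., 2013).

Our hard distribution depends on $n$, as is usual for worst-case bounds, and its weak hypotheses are real valued. Do the same exponents hold for binary weak hypotheses, or for decision trees? Which conditions on the features restore the rate $n^{-1/2}$?

For the exponential loss, our risk minimizer is Bayes optimal but the model is not well specified, and we have no matching upper bound on classification error. The exact classification rate of AdaBoost remains open.

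## Appendix A. Omitted proofs from Section 2

**Proof of Lemma 2.** The loss is convex and $\ell''\ge c$ on $[-D-1,D+1]$. Hence

$$\ell(g+t)-\ell(g)-\ell'(g)t\ge c\,\Psi(t)\qquad(|g|\le D,\ t\in\mathbb R). \tag{10}$$

Taking expectations and using $\nabla\mathcal R(w^*)=0$ gives (2).

Next, $\mathcal E_{01}(w)$ is the integral of $|2\Pr(y=1\mid x)-1|$ over the set where $w$ and $w^*$ disagree. On this set,

$$|\langle w^*,x\rangle|\le\min\{D,|\langle w-w^*,x\rangle|\}\le C\,\Psi(\langle w-w^*,x\rangle)^{1/2}.$$

Cauchy–Schwarz and (2) finish the proof. ∎

**Proof of Proposition 3.** Symmetrization, contraction and the finite class lemma give the standard bound

$$\mathbb E\sup_{\|w\|_1\le S}\big(\mathcal R(w)-\widehat{\mathcal R}(w)\big)\le2\phi(-S)\,S\sqrt{2\ln(2d)/n}. \tag{11}$$

With $S=B$, the right side bounds $\mathbb E\,\mathcal E(\bar w(B))$. Markov's inequality gives part 1.

For part 2, fix $S\ge1$ and let $\beta=\max_{[-S,S]}\ell''$. Choose an integer $k$ such that $\alpha:=S/k\le1/(\beta S(B+S))$. Take $k$ downhill steps of length $\alpha$ along steepest coordinates, halting early if $\rho_t<\beta\alpha$. Each step lowers $\widehat{\mathcal R}$ by at least $\alpha\rho_t-\beta\alpha^2/2\ge0$.

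Let $\Delta_t=\widehat{\mathcal R}(w_t)-\widehat{\mathcal R}(w^*)$ and $S_t=B+t\alpha$. Convexity gives $\Delta_t\le\rho_tS_t$. So an early halt has $\Delta_t\le1/S$, and each completed step satisfies

$$S_{t+1}\Delta_{t+1}\le S_{t+1}\Delta_t-\alpha\Delta_t+S_{t+1}\beta\alpha^2/2\le S_t\Delta_t+\alpha/(2S).$$

In either case, the output $w$ has $\|w\|_1\le S$ and $\widehat{\mathcal R}(w)\le\widehat{\mathcal R}(w^*)+(B\ell(0)+1)/S$. By Hoeffding's inequality, $\widehat{\mathcal R}(w^*)\le\mathcal R(w^*)+C\sqrt{\ln n/n}$ with probability $1-o(1)$.

For the exponential loss, take $S=\frac14\ln n$ and apply (11) with Markov's inequality.

For smooth losses we use Theorem 1 of Srebro et al. (2010). Suppose $\ell''\le\beta$, and $0\le\ell\le\ell_{\max}$ on a class with worst-case Rademacher complexity $\mathfrak R$. Then with probability at least $1-1/n$, the whole class satisfies

$$\mathcal R\le\widehat{\mathcal R}+C\Big(\sqrt{\widehat{\mathcal R}\,\Gamma}+\Gamma\Big),\qquad\Gamma=\beta\,\mathfrak R^2\ln^3n+\frac{\ell_{\max}\ln n}{n}.$$

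Here $\mathfrak R\le S\sqrt{2\ln(2d)/n}$, $\ell_{\max}=O(S^2)$ and $\widehat{\mathcal R}(w)\le\ell(0)$. Taking $S=n^{1/4}$ completes the proof. ∎

## Appendix B. Omitted proofs from Section 3

**Proof of Lemma 4.** The first step is a discrete analogue of the comparison principle for continuum sandpiles (cf. Evans et al., 1997).

*Step 1: the sand above a barrier cannot increase.* For $\lambda>0$, define

$$k_j:=\max\{z\in[0,1]:u_j(z)\le\lambda s_j\},\qquad\Phi_\lambda(z):=z_0+\sum_{j\ge1}(z_j-k_j)_+.$$

Consider a move of an amount $f$ from site $i$ to site $j$, after which the heights satisfy $u_i-u_j\ge\lambda|s_i-s_j|$. We claim that $\Phi_\lambda$ does not increase.

The donor's term cannot grow, and the receiver's term grows by at most $f$. If it grows at all, then after the move $u_j\ge\lambda s_j$; this includes the case $j=0$. Hence

$$u_i\ge\lambda s_j+\lambda|s_i-s_j|\ge\lambda s_i.$$

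The donor has positive height, so it is not the sink, and it still holds at least $k_i$. Its term has therefore dropped by exactly $f$, which proves the claim.

*Step 2: phases.* Split the moves into phases. A phase whose first move is made from a state with $G=\gamma$ continues until just before the first move made from a state with $G<(1-\kappa)\gamma$. Every move in the phase satisfies the hypothesis of Step 1 with $\lambda=(1-\kappa)^2\gamma$.

Call site $j\ge1$ *exposed* if $u_j>\lambda s_j$ at the start of the phase. By Step 1, the sink gains at most the sand that exposed sites hold at that moment.

*Step 3: exposed sites hold little sand.* Site $K$ is not exposed, since $\lambda s_K\ge2(1-\kappa)^2P_K\ge P_K$. If $j<K$ is exposed, then at the start of the phase

$$(1-\kappa)^2\gamma s_j<u_j\le u_{j+1}+\gamma h_{j+1}\le(1+\eta)^{-a}P_j+\eta\gamma s_j.$$

By (3), this says that $\delta_j:=\gamma s_j/(\theta P_j)<1$. By (5), $u_j\le\gamma s_j=\theta P_j\delta_j$. The lower bound in (4) now gives $z_j\le m_j\delta_j$.

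For fixed $j$, the number $\delta_j$ is multiplied by at most $1-\kappa$ from each phase to the next, and it is below $1$ whenever $j$ is exposed. Over all phases, site $j$ therefore contributes at most $m_j/\kappa$. ∎

## Appendix C. Omitted proofs from Section 4

All $o(1)$ terms below are uniform in the site, the time and the path.

**Proof of Lemma 6.** Let $\zeta_i\in\mathbb R^{N+1}$ be the noise coordinates of $y_ix_i$, which vanish for examples in the chain block. Put

$$F(v)=\frac1n\sum_i\big[\ell(\langle v,\zeta_i\rangle)-\ell(0)\big],\qquad\mu=(\mu_0,\mu')=\frac1n\sum_i\zeta_i,\qquad\tilde\mu=(0,\mu').$$

Then $\nabla F(0)=-\phi(0)\mu$. The empirical risk is $F(v)$ plus a function of the chain weights. Each step changes only one of these two terms, so $F$ is nonincreasing along every boosting path.

With probability $1-o(1)$, at least $n/3$ examples fall in the noise block. Given which ones do, the last $N$ coordinates of their $\zeta_i$ are independent uniform signs. The following facts hold with probability $1-o(1)$.

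- **(a)** $\|\mu\|_\infty\le C\nu$, $\|\mu'\|_2\ge r/2$ and $\|\mu\|_2\le2r$. The first bound follows from $|\mathbb E\mu_0|\le C\nu$, Hoeffding's inequality and a union bound. The others follow from Chebyshev's inequality for $\|\mu'\|_2^2$ and from $\nu=o(r)$.
- **(b)** $\frac1n\sum_i|\langle v,\zeta_i\rangle|\ge c\|v\|_2$ for all $v$. Khintchine's inequality gives this in expectation. By symmetrization and contraction, the expected uniform deviation over the unit ball is at most $4\sqrt{(N+1)/n}=o(1)$.
- **(c)** $\max_i|\langle\tilde\mu,\zeta_i\rangle|\le1$. For $i$ in the noise block, $n\langle\tilde\mu,\zeta_i\rangle$ is $N$ plus a sum of at most $nN$ independent signs. Hoeffding's inequality and a union bound show that the maximum is at most $r^2+2r\sqrt{\ln n}=o(1)$.
- **(d)** $\frac1n\sum_i\langle\tilde\mu,\zeta_i\rangle^2\le C\|\tilde\mu\|_2^2$. A matrix of independent signs with at most $n$ rows and columns has operator norm at most $C\sqrt n$ with probability $1-o(1)$ (Vershynin, 2018, Theorem 4.4.5).

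Fact (a) proves the last claim of the lemma. By (10), Jensen's inequality, (a) and (b),

$$F(v)\ge-2\phi(0)r\|v\|_2+c\,\Psi(c\|v\|_2).$$

Since $r\to0$, the inequality $F(v)\le0$ forces $\|v\|_2\le Cr$. This bound therefore holds at all times.

By (a), (c), (d) and Taylor's theorem, a small constant multiple $\hat v$ of $\tilde\mu$ has $F(\hat v)\le-2c_1r^2$, where $c_1=c_1(\ell)>0$. At time $T$, convexity gives

$$F(v)\le F(\hat v)+\rho_*\|v-\hat v\|_1\le-2c_1r^2+C\rho_*\sqrt N\,r=(-2c_1+Cc_*)r^2.$$

Choose $c_*=c_1/C$. Then $F(v)\le-c_1r^2$ at all times $t\ge T$. Convexity at $0$ yields $\phi(0)\langle\mu,v\rangle\ge c_1r^2$. Since $|\mu_0v_0|\le C\nu r=o(r^2)$ and $\|\mu'\|_2\le2r$, we obtain $\|v'\|_2\ge cr$. ∎

**Proof of Lemma 7.** With probability $1-o(1)$, the outlier is not sampled and each label of the anchor has empirical frequency at least $(1-p(1))/8$. Assume this from now on.

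*Step 1: steps are short.* By (1) and convexity, $\widehat{\mathcal R}\le\ell(0)$ on every segment $[w_t,w_{t+1}]$. The anchor and the choice of $C_0$ then force $|b|\le C_0$ on these segments.

During a step in $q_j$, the anchor therefore makes the second derivative of $\widehat{\mathcal R}$ at least a positive constant. Thus (1) implies $\alpha_t\,\partial_{q_j}\widehat{\mathcal R}(w_t)+c\alpha_t^2\le0$. So a nonzero step has the sign of $-\partial_{q_j}\widehat{\mathcal R}(w_t)$, and

$$|\alpha_t|\le C\rho_t. \tag{12}$$

*Step 2: heights are derivatives of the risk.* Let $z$ be a state and $|b|\le C_0$. View the population risk of the chain block, without the outlier, as a function of $(z_1,\dots,z_K,b)$. We claim that its derivative in $z_j$ is $(1+o(1))u_j(z_j)$.

For $j=1$ this is exact. For $j\ge2$, the wall and ramp contribute

$$\frac{\sqrt\theta P_j}{\Lambda}\int_{-\tau_jz_j}^{Mz_j/m_j}\ell''(t+\omega b)\,dt.$$

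In Case A this is exactly the first term of (9). In Case B the shift $\omega b=o(1)$ changes the integral by a factor $1+o(1)$. If the interval lies in $[-1,1]$, this follows from the continuity and positivity of $\ell''$. Otherwise the interval contains $[0,1]$, so the integral is bounded below, and the shift changes it by $O(\omega)$.

For the probes, put $g=A_jm_j$ and note that $\psi_{-g}(f)=\psi_g(-f)$. They contribute

$$\frac{A_j}{16j^2}\big[\psi_g'(gb+A_jz_j)-\psi_g'(gb-A_jz_j)\big]=(1+o(1))\frac{A_j^2\,\ell''(0)}{8j^2}\,z_j,$$

since $\max_jA_j=O(\sqrt\sigma)$. This matches the second term of (9) and proves the claim.

*Step 3: sampling error is negligible.* Index the labeled source, wall, ramp and probe atoms by $k$. Let $\pi^{(k)}$ be their probabilities and $\hat\pi^{(k)}$ their empirical frequencies. Put $L_k=A_j$ for the probes at site $j$, and $L_k=1$ otherwise.

When $z$ is a state and $|b|\le C_0$, the derivative $\ell'$ is bounded at the margins of these atoms. In Case A it is bounded everywhere, and in Case B the margins are at least $-2$. With $b$ held fixed, the score of atom $k$ has slope at most $L_k$ in each $q_j$. So replacing probabilities by frequencies changes the derivative in $q_j$ at fixed $b$ by at most

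$$C\sum_kL_k\,|\hat\pi^{(k)}-\pi^{(k)}|.$$

Since $P_j$ decays geometrically, this has expectation at most $Cn^{-1/2}\sum_kL_k\sqrt{\pi^{(k)}}\le C\sqrt{\sigma/n}$. By Markov's inequality, it is at most $\sigma^{1/4}/\sqrt n=o(\rho_*)$ with probability $1-o(1)$.

*Step 4: induction.* Initially $z$ is a state. Suppose it is a state at a time $t<T$, so that $\rho_t\ge\rho_*$.

By the chain rule, $\partial_{q_j}\widehat{\mathcal R}$ is the derivative at fixed $b$ plus $\frac\kappa6\partial_\xi\widehat{\mathcal R}$. By (5), $(u_{j-1}+u_j)/h_j\le2G(z)s_j/h_j\le CG(z)$. Steps 2 and 3 therefore give, for every $j$,

$$|\partial_{q_j}\widehat{\mathcal R}(w_t)+g_j(z)|\le\frac\kappa6\rho_t+o(1)\,G(z)+o(\rho_t).$$

Applying this to a steepest edge shows that $G(z)\le2\rho_t$. The right side is then at most $\kappa\rho_t/3$, and so $G(z)\le(1+\kappa/3)\rho_t$.

Only steps in some $q_j$ change $z$. If step $t$ is such a step, then by (1),

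$$|g_j(z)|\ge\rho_t-\frac1n-\frac{\kappa\rho_t}3\ge(1-\kappa/2)\rho_t,$$

and $g_j(z)$ has the sign of $\alpha_t$. So sand moves downhill, and $G(z)\ge\rho_*/2\ge2P_K/s_K$.

On $[0,1]$ every height satisfies $u_i'\le CP_i/m_i\le C\sigma$. By (12), for as long as $z$ remains a state during the step, $g_j$ changes by at most $C\sigma\rho_t\le\kappa\rho_t/6$. Hence the slope in the direction of motion stays at least

$$(1-2\kappa/3)\rho_t\ge(1-\kappa)G(z(w_t))>0.$$

In particular, the donor stays strictly higher than the receiver and cannot run out of sand. So $z$ remains a state throughout the step, and the move is steep. ∎

**Proof of Theorem 5.** We have $d=K+N+2\le n$ for large $n$, and all scores of $w^*$ lie in $[-1,1]$.

*Parts 1 and 2.* The calibrated examples and the outlier contribute zero gradient at $w^*$. The derivatives in $z_j$ of wall $j$ and ramp $j$ cancel at $z_j=0$. The derivative in $b$ vanishes by the choice of the anchor's label. By convexity, $w^*$ minimizes $\mathcal R$.

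In Case A, wall $j$ and ramp $j$ are the same point, with equally likely labels and score $0$ under $w^*$. So the model is well specified. In Case B, $w^*$ classifies both correctly with margin $\sigma$, and the anchor's more likely label is $+1$. In either case $\mathcal E_{01}(w^*)=0$, and Lemma 2 applies with $D=1$ and $L=C/\sigma$. Part 2 now follows from Proposition 3(1).

For part 3, assume the conclusions of Lemmas 6 and 7, and fix a boosting path.

*Times $t\ge T$.* By symmetry and the Paley–Zygmund inequality, $\langle v',x'\rangle\le-\|v'\|_2/2$ with probability at least $c$ in the noise block. Intersect this with the independent event $x_0\in[\delta,2\delta]$, where $\delta$ is a small constant. By Lemma 6, on the intersection the score of $w_t$ is at most $-cr$, while the score of $w^*$ is at least $\delta\nu$. Therefore $\mathcal E_{01}(w_t)\ge c\nu$, and (2) gives $\mathcal E(w_t)\ge cr^2\ge c\sigma/\ln n$. These bounds exceed all three claimed ones for large $n$.

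*Risk at times $t\le T$.* Lemma 4, Lemma 7 and (7) give $\sum_{j\ge1}z_j\ge3/4$. We also have

$$z_j>m_j\quad\Longrightarrow\quad\mathcal E(w_t)\ge cP_j/j^2. \tag{13}$$

For $j=1$, apply (2) to the source, whose score is off by $z_1>m_1$. For $j\ge2$, apply it to wall $j$, whose score is off by at least $M-\omega(C_0+1)\ge1$.

By (7), some $j$ has $z_j>m_j$. Then (13) and (8) give $\mathcal E(w_t)\ge cP_K/K^2\ge n^{-1/4-\epsilon}$.

Now let $\ell(z)=e^{-z}$. If $\sum_{j>J}z_j\ge1/4$, then $q_{J+1}=h_{J+1}\sum_{j>J}z_j\ge3\ln n$. The risk without the outlier is also minimized by $w^*$, so

$$\mathcal E(w_t)\ge n^{-2}\big(\cosh(3\ln n)-1\big)\ge1.$$

Otherwise $\sum_{j=1}^Jz_j\ge1/2$, so some $j\le J$ has $z_j>m_j$. Then (13) and (8) give $\mathcal E(w_t)\ge cP_J/J^2\ge(\ln n)^{-1-\epsilon}$.

*Classification error at times $t\le T$.* Site $1$ can receive sand only from site $2$, and such a move ends with $u_1\le u_2\le P_2$. Hence once $u_1\le P_2$, this remains true up to time $T$.

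Suppose first that $u_1>P_2$ at time $t$. Then the same held at every earlier time $t'$, so

$$\rho_{t'}\ge G/2\ge P_2/(2s_1)\ge c\sigma.$$

At $v=0$, the partial derivatives in the noise block are at most $C\nu=o(\sigma)$. So no noise coordinate has been selected, and $v=0$ at time $t$. The prediction on the whole noise block is then $+1$, which gives $\mathcal E_{01}(w_t)\ge c\nu$.

Suppose instead that $u_1\le P_2$. By (3), $P_2<\theta P_1$, so (4) gives $z_1<m_1$. Thus $\sum_{j\ge2}z_j\ge1/2$, and by (7) some $j\ge2$ has $z_j>C_0m_j\ge m_j|b|$. The probe with score $A_j(z_j-m_jb)$ is then classified as positive, although its score under $w^*$ is $-A_jm_j$. Consequently,

$$\mathcal E_{01}(w_t)\ge\frac{cA_jm_j}{j^2}\ge\frac{c\sqrt{P_K}}{K^3}\ge n^{-1/8-\epsilon}.\qquad∎$$
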